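# The Worst Case of Longest-First Coflow Scheduling in Identical and Heterogeneous Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large data centers run several network cores in parallel. A simple way to spread coflows over the cores is to take the flows from largest to smallest and place each one greedily. This paper asks what replaces Graham's bound $\frac43-\frac1{3m}$ for such algorithms. We consider the flow-level makespan problem without flow splitting or release times. Each core transmits its flows by an optimal preemptive schedule, and ties are broken arbitrarily.

On $m$ identical cores, the algorithm FLPT of Chen and Chen has worst-case ratio exactly $\frac{7m-6}{3m-2}$ for $m\ne3$ and exactly $\frac{17}8$ for $m=3$. The previous bound was $\frac83-\frac2{3m}$. The Sorted Greedy algorithm for Clos networks, whose ratio has been stated to be $2$, has ratio exactly $\frac73-\frac2{3m}$ for even $m\ge4$.

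On heterogeneous cores, the ratio of FLPT lies between $1+\sqrt3\approx2.732$ and $1+\tau\approx2.839$, where $\tau$ is the real root of $\tau^3=\tau^2+\tau+1$. This improves on the ratio $3$ recently obtained by linear programming. The constant $1+\tau$ is the exact ratio of the longest-first rule that minimizes the current makespan.

## 1 Introduction

A data-parallel job can leave a communication stage only when the last flow of that stage has finished. The coflow abstraction [6] records this dependence. When a data center has $m$ network cores, every flow must be assigned to one of them, and there it occupies both an input port and an output port. The flow-level makespan problem asks for an assignment that finishes all coflows as early as possible.

With one input port and one output port, this is scheduling on parallel machines. On identical machines, the longest-processing-time rule (LPT) has ratio exactly $\frac43-\frac1{3m}$ [10]. Chen and Chen [2] extended LPT to parallel networks. Their algorithm, FLPT, sends each flow to the core on which its two ports have the least combined load. They bounded its ratio on identical cores by twice Graham's bound, and they evaluated a version for heterogeneous cores by simulation only.

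This leaves open what the second port really costs. The flows at a port were placed according to the loads at many other ports, so they need not form an LPT schedule. We show that in the limit the second port costs an additive $1$ on identical cores: the ratio tends to $\frac73$. We also show that FLPT remains a constant-factor approximation for arbitrary speeds.

### 1.1 Our Contributions

We analyze three longest-first algorithms. FLPT minimizes the sum of the two port loads. BLPT minimizes the larger of the two, and is called Sorted Greedy in [8]. MLPT minimizes the makespan of the partial assignment. Their worst-case ratios, with ties broken arbitrarily, are as follows.

| Algorithm | $m$ identical cores | Heterogeneous cores (supremum over $m$ and speeds) |
|---|---|---|
| FLPT | $\frac{7m-6}{3m-2}$ for $m\neq3$, and $\frac{17}8$ for $m=3$ | between $1+\sqrt3$ and $1+\tau$ |
| BLPT | $\frac73-\frac2{3m}$ for even $m\ge4$ | at most $1+\tau$ |
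| MLPT | supremum $\frac73$ over $m$ | exactly $1+\tau$ |

The lower bounds for FLPT and BLPT use a single coflow. The upper bound for heterogeneous cores uses a weight function that resembles the Cantor function.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 treats identical cores and Section 5 treats heterogeneous cores. Section 6 concludes.

## 2 Related Work

For identical cores, Chen and Chen [2] gave the bound $3-\frac2m$ for an arbitrary order of the flows and the bound $\frac83-\frac2{3m}$ for FLPT. Their argument for FLPT applies Graham's theorem to the flows at two ports. Our proof avoids this step and implies their bound.

Ferreira *et al.* [8] studied the equivalent problem of routing unsplittable flows in a Clos network. They gave a $\frac95$-approximation based on edge colouring and proved that ratios below $\frac32$ are NP-hard to achieve. On identical cores, that guarantee is better than those of the greedy rules studied here. They also showed that Sorted Greedy can lose a factor arbitrarily close to $2$, and they state that $2$ is its worst case. Theorem 2 shows that its ratio is already $\frac{13}6$ for four cores.

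For heterogeneous cores, Huang *et al.* [11] proposed the $O(m)$-approximation Weaver, and Chen [3] obtained the ratio $O(\log m/\log\log m)$. Chen [5] recently used iterative relaxation to obtain $\min\{\Delta,3\}$, where $\Delta$ is the maximum flow degree. A makespan ratio of $2+\epsilon$ is reported in [4]. However, the later paper [5] describes its own ratios as the first for non-splitting flows that are independent of $m$, so we take it as the benchmark.

For machines with different speeds, the ratio of LPT lies between $1.54$ and $1+\sqrt3/3$ [13]. Coffman *et al.* [7] analyzed a longest-first rule for non-preemptive file transfers, a related model in which the two ends need not agree on a core. Weight functions are a standard tool in bin packing [12]. Our use of auxiliary ports to steer a flow follows the lower bound for online edge colouring of Bar-Noy *et al.* [1].

## 3 Notation and Preliminaries

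The network has $m$ non-blocking cores. Core $h$ has speed $s_h$, and identical cores have speed $1$. A flow $f=uv$ joins an input port and an output port, has size $d_f>0$, and must be assigned to one core. All flows are available at time $0$. We allow rational sizes, since they can be scaled to integers.

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | The set of flows of all coflows |
| $\ell_u(h)$ | The load of port $u$ on core $h$: the total size of its flows assigned to $h$ |
| $T$ | The makespan $\max_{u,h}\ell_u(h)/s_h$ of the computed assignment |
| $T^*$ | The minimum makespan over all assignments |

No schedule for a given assignment finishes before $\max_{u,h}\ell_u(h)/s_h$, and a preemptive schedule attaining this value can be found in polynomial time [9]. The *ratio* of an algorithm is the supremum of $T/T^*$ over all instances and all ways of breaking ties.

We use two facts to bound $T^*$. The first is König's theorem: the edges of a bipartite multigraph of maximum degree $k$ can be partitioned into $k$ matchings. The second is the following observation, which also appears in [14].

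**Lemma 1.** *Suppose that the cores are identical, the flows form a tree on the ports, and the flows at each port fit into $m$ bins of size $Q$. Then $T^*\le Q$.*

*Proof.* Root the tree and visit the ports from the top down. When a port is visited, only the flow to its parent has a core. Map its bins bijectively to the cores so that this flow keeps its core. ∎

## 4 Longest-First Scheduling in Identical Parallel Networks

### 4.1 Algorithm

We state the algorithms with speeds, so that they also serve in Section 5.

**Algorithm 1** (longest-first scheduling). Set all loads to $0$. For each flow $f=uv$, in non-increasing order of size, choose a core $h$ by one of the following rules and add $d_f$ to $\ell_u(h)$ and $\ell_v(h)$.

- **FLPT** minimizes the *cost* $c_h(f)=(\ell_u(h)+\ell_v(h)+d_f)/s_h$.
- **BLPT** minimizes $(\max\{\ell_u(h),\ell_v(h)\}+d_f)/s_h$.
- **MLPT** minimizes the makespan of the flows assigned so far, including $f$.

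Each version takes $O(m|\mathcal F|+|\mathcal F|\log|\mathcal F|)$ time. Every run of BLPT is also a run of MLPT.

We write $c(f)=\min_hc_h(f)$ and call $\ell_u(h)+\ell_v(h)$ the *combined load* of core $h$. The flows processed before $f$ are called *earlier*. When we count earlier flows at $u$ and $v$ together, a flow that meets both ports is counted twice.

**Lemma 2.** *For all three rules and all speeds, $T\le\max_fc(f)$.*

*Proof.* FLPT and BLPT choose a core $h$ on which both new loads are at most $s_hc(f)$. MLPT could choose such a core, so its new makespan is at most the larger of $c(f)$ and its old makespan. ∎

The same bound holds for FLPT if each core simply transmits by preemptive priority, in the order of assignment. A flow then waits only for earlier flows at its two ports, so it finishes by time $c(f)$.

### 4.2 Analysis

In this subsection the cores are identical and $T^*=1$. Consider the moment at which a flow $f=uv$ of size $d$ is processed. Every earlier flow has size in $[d,1]$. If $d>\frac13$, give a flow *rank* $2$ when its size exceeds $1-d$, and rank $1$ otherwise.

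**Lemma 3.** *We have $c(f)\le2+(1-\frac2m)d$. If $d>\frac13$, the following also hold.*

(a) *The earlier flows at each of $u$ and $v$ have total rank at most $2m-1$. Hence some core has total rank at most $3$ at $u$ and $v$ together.*

(b) *Earlier flows of total rank at most $3$ have total size at most $\max\{2-d,\,3-3d\}$.*

(c) *Under FLPT or BLPT, if one port has total rank at most $3$ on a core, then its load there is at most $\max\{2-d,\,\frac52-2d\}$.*

*Proof.* The earlier flows at each of the two ports have total size at most $m-d$. Averaging over the cores gives the first bound.

(a) Among the flows of size at least $d$, an optimal assignment puts at most two at any port of a core, and a flow of rank $2$ is alone. These flows therefore have total rank at most $2m$ at each port, and $f$ is one of them.

(b) The collection has either one flow of rank $2$ and at most one of rank $1$, or at most three flows of rank $1$.

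(c) When a flow larger than $\frac12$ is processed, all earlier flows have rank $2$ with respect to it. By (a), some core then has combined load at most $1$. Both rules thus choose a core on which each of the two ports has at most one earlier flow. So no port ever has three flows larger than $\frac12$ on one core. Three flows of rank $1$ at one port of a core therefore have total size at most $2(1-d)+\frac12$. The other cases give at most $2-d$. ∎

**Lemma 4.** *On $m$ identical cores:*

(a) *For $m\ge2$, all three rules satisfy $T\le\max_fc(f)\le\frac{7m-6}{3m-2}$.*

(b) *For $m=3$, FLPT satisfies $T\le\frac{17}8$.*

(c) *For $m\ge4$, BLPT satisfies $T\le\frac73-\frac2{3m}$.*

*Proof.* (a) Put $d_0=\frac m{3m-2}>\frac13$. If $d\le d_0$, then
$$c(f)\le2+\Big(1-\frac2m\Big)d_0=\frac{7m-6}{3m-2}.$$
If $d>d_0$, then Lemma 3(a) and (b) give
$$c(f)\le\max\{2,\,3-2d_0\}=\frac{7m-6}{3m-2}.$$

(b) If $d\le\frac38$, then $c(f)\le2+\frac d3\le\frac{17}8$. Suppose that $d>\frac38$, let $h$ be the chosen core, and let $u$ be either port of $f$.

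If $u$ has total rank at most $3$ on $h$, its new load is at most $\max\{2,\frac52-d\}\le\frac{17}8$. Otherwise $u$ has total rank at most $1$ on the other two cores, and hence total load at most $1-d$ there. The total load of $v$ is at most $3-d$. One of these two cores therefore has combined load at most $2-d$, so $c(f)\le2$.

(c) If $d\le\frac13$, then $c(f)\le\frac73-\frac2{3m}$. If $d>\frac13$, then by Lemma 3(a) and (c) some core keeps both new loads at most $\max\{2,\frac52-d\}\le\frac{13}6$. For $m\ge4$, this is at most $\frac73-\frac2{3m}$. ∎

### 4.3 Worst-Case Instances

We build an instance and a run of the algorithm together. Suppose that we have runs on two disjoint trees, one containing a port $u$ and the other a port $z$, and that all their flows have size at least $x$. The two runs do not interact, so they can be merged in non-increasing order of size. We may then append a flow $uz$ of size $x$.

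We call $z$ the *helper* of this flow. A fresh helper is built for every flow. A helper with no previous flows is a *leaf*. At the end we join two ports $u$ and $v$, built in this way, by a final flow $f$. The result is a tree. Its two colour classes serve as the input and output ports, and its flows form a single coflow.

Let $Q$ be the intended bound on $T^*$. In the next lemma, the flows at every auxiliary port fit into $m$ bins of size $Q$.

**Lemma 5.** *The following hold for FLPT and BLPT.*

(a) *Suppose that $\ell_u(h)\le Q$. A new flow at $u$, of size at most $Q$ and no larger than the flows already in the tree of $u$, can be steered to core $h$.*

(b) *A flow of size $x\le Q/2$ can be given a helper that has $m-1$ flows of size $Q$ and one of size $Q-x$, placed in any prescribed way with at most two per core.*

*Proof.* (a) Give the helper $m-1$ flows of size $Q$ to leaves, one on each core other than $h$. Each goes to an empty core, as both rules allow. Core $h$ is then a best choice for the new flow.

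(b) Place these flows in non-increasing order of size using (a). Each arrives on a core where the helper has load at most $Q$. The flows of sizes $Q-x$ and $x$ share a bin. ∎

In particular, the first two flows of a port on any core can always be placed as we wish.

**Lemma 6.** *The ratio of FLPT is at least $\frac{7m-6}{3m-2}$ for $m\ne3$, and at least $\frac{17}8$ for $m=3$.*

*Proof.* The case $m=1$ is trivial. For $m=2$, steer two flows of size $Q$ at one port to the same core.

*The case $m\ge4$.* Put $Q=3m-2$ and $B=2m-2$. Consider the $m-2$ pairs of sizes
$$(y,\;Q-1-y),\qquad y=m,\dots,2m-3.$$
The first and the last pair both consist of $m$ and $2m-3$. All other pairs have both sizes larger than $m$. We give $u$ and $v$ the following flows.

| | Core 1 | Core 2 | Core 3 | Core 4 | Cores $5,\dots,m$ |
|---|---|---|---|---|---|
| $u$ | first and last pair | none | $B,B$ | $B$ | one remaining pair each |
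| $v$ | none | first and last pair | $B$ | $B,B$ | one remaining pair each |

Lemma 5(a) places all flows of $u$ except the two of size $m$, which come last. For each of these, use a helper with a flow of size $Q$ on each of the cores $2,\dots,m$ and a flow of size $Q-m=B$ on core $2$. Core $1$ has combined load at most $5m-6$. Every other core has combined load at least $Q+B=5m-4$. Hence the flow goes to core $1$. Port $v$ is built symmetrically.

Now add a flow $f=uv$ of size $m$. Every core has combined load $6m-6$, so $f$ may go to core $1$. This gives $T\ge7m-6$.

At each of $u$ and $v$, the sizes $m+1,\dots,2m-3$ occur twice each. They fill $m-3$ bins of the form $(y,Q-y)$. The remaining flows, including $f$, fill three bins $(m,B)$. Lemma 1 gives $T^*\le Q$.

*The case $m=3$.* Put $Q=8$ and use the following flows.

| | Core 1 | Core 2 | Core 3 |
|---|---|---|---|
| $u$ | $5,5,4$ | $4$ | $3$ |
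| $v$ | none | $5,5$ | $5,3,3$ |

Lemma 5(a) covers every flow except the $4$ on core $1$. Place it after the $4$ on core $2$, using a helper with $8$ on core $2$ and with $8,4$ on core $3$. The combined loads are $10,12,12$, so the flow goes to core $1$.

A final flow $uv$ of size $3$ sees combined load $14$ on every core and may go to core $1$. Hence $T\ge17$. The flows at both ports fit into three bins of the forms $(5,3)$ and $(4,4)$, so $T^*\le8$. ∎

Lemmas 4 and 6, together with the trivial case $m=1$, give our first theorem.

**Theorem 1.** *On $m$ identical cores, the ratio of FLPT is exactly $\frac{7m-6}{3m-2}$ for $m\ne3$ and exactly $\frac{17}8$ for $m=3$.*

**Lemma 7.** *For $m=2n\ge4$, there is an instance with $T^*\le3n$ and all sizes at least $n$ on which a run of BLPT has $T\ge7n-1$.*

*Proof.* Put $Q=3n$. By Lemma 5(a), give $u$ the $n$ pairs $(y,Q-1-y)$ with $y=n,\dots,2n-1$, one pair on each of the cores $1,\dots,n$.

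Next give $u$ three rounds of flows of size $n$, each round placing one flow on each of these cores. For each such flow, Lemma 5(b) provides a helper with two flows on each of the cores $n+1,\dots,2n$. The helper has load at least $5n$ on each of those cores. The intended core is a least loaded one among $1,\dots,n$ at $u$, and its load is at most $5n-1$. So BLPT may choose it.

Port $u$ now has load $6n-1$ on the cores $1,\dots,n$. Build $v$ in the same way on the cores $n+1,\dots,2n$. A final flow $uv$ of size $n$ creates a load of $7n-1$ wherever it goes.

At each of the two ports, the sizes $n+1,\dots,2n-1$ occur twice each and fill $n-1$ bins. The $3n+3$ flows of size $n$ fill $n+1$ bins. Lemma 1 gives $T^*\le Q$. ∎

Lemmas 4 and 7 give the second theorem.

**Theorem 2.** *On $m$ identical cores with $m\ge4$ even, the ratio of BLPT is exactly $\frac73-\frac2{3m}$. For each of the three rules, the supremum over $m$ of the ratio on identical cores is $\frac73$.*

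*Remark.* The lower bounds for FLPT and BLPT also hold when ties between cores go to the smallest index and equal flows are taken in input order. In Lemma 5(a), use flows of size $Q+\epsilon$ and fill the helper's cores in increasing order. To reach core $h'$, use a further port whose $h'-1$ flows of size $Q+\epsilon$ to leaves occupy the cores $1,\dots,h'-1$. All other choices above are then strict or can be arranged to agree with the smallest index, and $T^*\le Q+\epsilon$.

## 5 Longest-First Scheduling in Heterogeneous Parallel Networks

### 5.1 Algorithm

We now run Algorithm 1 with arbitrary speeds. FLPT is then the algorithm FLPT-h from the appendix of [2]. It needs no estimate of $T^*$.

### 5.2 Analysis

Let $\tau=1.83928\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. Put $R=\tau+1$ and $\theta=\tau-1$. Then
$$R-\theta=2,\qquad \theta\tau=1+\frac1\tau,\qquad 1+\frac1\tau-\theta=\theta^2=\frac2R.\tag{1}$$

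For every integer $k\ge0$, let a *coin* of index $k$ have value $R^{-k}$ and price $2^{-k}$. For $t\ge0$, let $C(t)$ be the infimum of the total price of a finite multiset of coins whose total value is at least $t$.

**Lemma 8.** *The function $C$ is non-decreasing and subadditive. For all $t,p,q\ge0$:*

(a) *$C(t)\ge t$ and $C(Rt)\ge2C(t)$.*

(b) *$C(t+1)=C(t)+1$, and $C=1$ on $[1/\tau,1]$.*

(c) *$C(p+q+\theta)\ge C(p)+C(q)$.*

*Proof.* Monotonicity is immediate, and subadditivity follows by uniting two multisets.

(a) The price of a coin is at least its value. Raising every index by one divides the value of a multiset by $R$ and its price by $2$.

(b) Two coins of index $k\ge1$ can be replaced by one coin of index $k-1$, which has the same price and a larger value. So we may assume that each positive index occurs at most once. The coins of positive index then have total value less than $1/(R-1)=1/\tau$. A coin of index $0$ is therefore needed whenever $t\ge1/\tau$. For such $t$ we get $C(t)=1+C(\max\{t-1,0\})$, which gives both claims.

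(c) By (b), we may assume that $0\le p\le q<1$. If $p+q+\theta\ge1+1/\tau$, the left side is at least $2$ and we are done. Otherwise (1) gives $p<1/R$.

We bound $C(t)-t$ on $[0,1)$ in three ranges.

- Let $t\le1/R$. Then $C(t)\le\frac12$, and $C(t)\le\frac14$ if $t\le R^{-2}$. Hence $C(t)-t\le\frac12-R^{-2}<0.376$.
- Let $1/R<t<1/\tau$. Put $t_j=R^{-1}+\dots+R^{-j}$ and choose $j\ge2$ with $t_{j-1}<t\le t_j$. Then $C(t)\le1-2^{-j}$. Since $R\tau>4$ and $R>2$, we also have $t>(1-R^{1-j})/\tau\ge1/\tau-2^{-j}$. Hence $C(t)-t\le1-1/\tau<0.457$.
- Let $t\ge1/\tau$. Then $C(t)-t\le1-1/\tau<0.457$ by (b).

Since $\theta>0.839$, it follows that
$$C(p)+C(q)<p+q+0.833<p+q+\theta\le C(p+q+\theta).\qquad∎$$

For $x\ge1$, define the *weight*
$$w(x)=\tfrac12\,C\big(\theta(Rx-1)\big).$$

**Lemma 9.** *Let $s\ge1$ and $x_1,\dots,x_k\ge1$.*

(a) *If $\sum_ix_i\le s$, then $\sum_iw(x_i)\le w(s)$.*

(b) *If $\sum_ix_i\ge Rs-1$, then $\sum_iw(x_i)\ge2w(s)$.*

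*Proof.* (a) Apply Lemma 8(c) with $p=\theta(Rx-1)$ and $q=\theta(Ry-1)$. This gives $w(x)+w(y)\le w(x+y)$. The claim follows because $w$ is non-negative and non-decreasing.

(b) We first show that $w(x)\ge C(\theta x)$ for $x\ge1$. With $t=\theta x$, this says that $C(Rt-\theta)\ge2C(t)$ for $t\ge\theta$.

If $t\le1$, then $Rt-\theta\ge\theta\tau=1+1/\tau$, so $C(Rt-\theta)\ge2\ge2C(t)$. Otherwise write $t=n+r$ with an integer $n\ge1$ and $0\le r<1$. By (1), $Rt-\theta\ge2n+Rr$. Hence
$$C(Rt-\theta)\ge2n+C(Rr)\ge2n+2C(r)=2C(t).$$

Subadditivity now gives
$$\sum_iw(x_i)\ge\sum_iC(\theta x_i)\ge C\big(\theta(Rs-1)\big)=2w(s).\qquad∎$$

**Lemma 10.** *For all three rules and all speeds, every flow $f$ satisfies $c(f)\le RT^*$.*

*Proof.* Let $f=uv$. Scale the sizes and speeds so that $d_f=1$ and $T^*=1$. Every earlier flow has size at least $1$. Put
$$W=\sum_{h:\,s_h\ge1}w(s_h).$$

An optimal assignment places flows of size at least $1$ only on cores of speed at least $1$. By Lemma 9(a), these flows have total weight at most $W$ at each port. They include $f$, which has weight $w(1)=1$. Hence the earlier flows at $u$ and $v$ together have weight at most $2W-2$.

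Suppose that $c(f)>R$. Then every core $h$ with $s_h\ge1$ has combined load greater than $Rs_h-1$. By Lemma 9(b), the earlier flows at $u$ and $v$ together have weight at least $2W$. This is a contradiction. ∎

Lemmas 2 and 10 give the guarantee.

**Theorem 3.** *For any number of cores with any speeds, FLPT, BLPT and MLPT satisfy $T\le(1+\tau)T^*$, where $1+\tau<2.84$.*

### 5.3 Worst-Case Instances

For a rational target $\rho\in(2,3)$, define
$$\sigma_0=1,\qquad\sigma_j=\frac{2\sigma_{j-1}+1}\rho.\tag{2}$$
This sequence increases to $1/(\rho-2)$. Two flows of size $\sigma_{j-1}$ and one unit flow take time exactly $\rho$ on a core of speed $\sigma_j$.

**Lemma 11.** *On heterogeneous cores, the ratio of MLPT is at least $1+\tau$.*

*Proof.* Fix a rational $\rho\in(2.83,R)$. Given $J\ge1$, put
$$\xi_0=\sigma_J,\qquad\xi_i=\frac{\xi_{i-1}+2\sigma_J+1}\rho.$$
This sequence increases to $(2\sigma_J+1)/(\rho-1)$. As $J$ grows, that limit increases to
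$$\frac\rho{(\rho-1)(\rho-2)}.$$
The last number is less than $1.9$. It exceeds $\rho-1$ because $\rho-1<\tau$. So we can fix $J,I\ge1$ with $\xi_I\ge\rho-1$.

*First phase.* Take the instance of Lemma 7 with $n=20$, on $40$ *old* cores of speed $60$. All cores added below have speed less than $2$. A flow of this phase has size at least $20$ and would take time more than $10$ on such a core, so the run of Lemma 7 is still a run of MLPT. It reaches makespan at least $139/60>2.316$.

*Second phase.* A *block* consists of the following new cores. The port that owns the block has the listed flows on each of them, and these flows go to leaves.

| Speed | Number of cores | Flows on each core |
|---|---|---|
| $\sigma_j$, for $1\le j\le J$ | $2^{I+1}-1$ | $\sigma_{j-1},\ \sigma_{j-1}$ |
| $\xi_i$, for $1\le i\le I$ | $2^i$ | $\xi_{i-1},\ \sigma_J,\ \sigma_J$ |
| $1$ | $2^{I+1}$ | $\rho-1$ |

Take a new input port $u$ and a new output port $v$, each owning $L=3600$ blocks. On a core of speed $s$, the owner has load exactly $\rho s-1$. This takes time
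$$\rho-\frac1s<2.84-\frac1{1.9}<2.316.$$
None of these placements increases the makespan, so MLPT may make all of them.

*Third phase.* Add $2L$ unit flows $uv$, in different coflows. If one of them goes to a new core, that core needs time at least $\rho$. Otherwise all of them go to old cores, and some old core needs time at least $2L/(40\cdot60)=3$. In both cases $T\ge\rho$.

*The optimum.* The first phase fits on the old cores in time $1$. In each block, we have the following counts.

- For each $j\ge1$, there are $2(2^{I+1}-1)$ flows of size $\sigma_j$. Here the two flows of size $\xi_0$ are counted with $\sigma_J$.
- For $1\le i<I$, there are $2\cdot2^i$ flows of size $\xi_i$.
- There are $2\cdot2^I$ flows of size $\rho-1\le\xi_I$.
- There are $2\cdot2^{I+1}-2$ unit flows.

Reserve the cores of speed $\sigma_j$, $\xi_i$, $\xi_I$ and $1$, respectively, for these four kinds of flows. Each of $u$ and $v$ owns half of the blocks. So no port has more flows of a kind than there are reserved cores, even with the $2L$ flows of the third phase. König's theorem gives $T^*\le1$. Letting $\rho$ tend to $R$ completes the proof. ∎

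**Lemma 12.** *On heterogeneous cores, the ratio of FLPT is at least $1+\sqrt3$.*

*Proof.* Fix a rational $\rho\in(2.7,1+\sqrt3)$ and put $b=\rho-1$. Then $\sigma_j<\frac{10}7<b<\sqrt3$ for all $j$. The numbers $2\sigma_j+2$ tend to $2b/(\rho-2)$, which exceeds $\rho b$ because $\rho(\rho-2)<2$. Fix $J\ge1$ with
$$2\sigma_J+2\ge\rho b,\tag{3}$$
and put $k=2J$.

The following table lists the cores and the flows that $u$ and $v$ will have on each core. We call the cores of speed $b$ *fast* and those of speed $1$ *slow*.

| Group | Speed | Number of cores | Flows of $u$ | Flows of $v$ |
|---|---|---|---|---|
| $P_u$ | $b$ | $k+1$ | $b$ | $1,1$ |
| $P_v$ | $b$ | $k+1$ | $1,1$ | $b$ |
| $G_u$ | $b$ | $1$ | $\sigma_J,1$ | $\sigma_J$ |
| $G_v$ | $b$ | $1$ | $\sigma_J$ | $\sigma_J,1$ |
| $M_j$, for $1\le j\le J$ | $\sigma_j$ | $2$ | $\sigma_{j-1}$ | $\sigma_{j-1}$ |
| $S_u$ | $1$ | $k+3$ | $b$ | none |
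| $S_v$ | $1$ | $k+3$ | none | $b$ |

We build $u$ with helpers as in Section 4.3, and $v$ is built symmetrically. A core is *occupied* if the port being built or its helper has a flow on it. Using leaves, a new port can be given one flow of size $b$ on each core of any set of fast cores.

1. Place the flows of size $b$ on $P_u$ in this way.

2. For each core of $S_u$, use a helper $z$ with one flow of size $b$ on every core that is neither slow nor in $P_u$. Every core that is not slow then costs at least $2$, while an unoccupied slow core costs $b$. So the flow may go to the intended core.

   To build $z$, first give it its flows on the fast cores. Then fill $M_J,\dots,M_1$ in this order, using helpers that have flows of size $b$ on $P_u$. Each time, the intended core is a fastest unoccupied core and costs less than $2$, while every occupied core costs at least $2$.

3. Place the flows of size $\sigma_J$ on $G_u$ and $G_v$, and then the flows on $M_J,\dots,M_1$. Use helpers that have flows of size $b$ on $P_v$. The intended core is a fastest unoccupied core and costs less than $1$. Every occupied core costs at least $2/b>1$.

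4. Place one unit flow on each core of $P_v$, using leaves. Its cost $1/b$ is the least possible. For the second unit flow on each of these cores, use a helper with flows of size $b$ on $P_u\cup S_v$, built as in steps 1 and 2. Every core is then occupied, so the cost $2/b$ is the least possible.

5. Place the unit flow on $G_u$ with the same kind of helper. Its cost is $(\sigma_J+1)/b<b$. No fast core is cheaper, and every slow core costs $b+1$. By (2), a core of $M_j$ costs
$$\frac{\sigma_{j-1}+1}{\sigma_j}=\frac\rho2+\frac1{2\sigma_j}>\rho-1=b.$$

Finally, add a unit flow $f=uv$. Its cost is $\rho$ on every slow core and on every core of $M_j$. On $G_u$ and $G_v$ its cost is at least $\rho$, by (3). On $P_u$ and $P_v$ its cost is $1+3/b>\rho$. So $f$ may go to a core of $S_u$, and then $T\ge b+1=\rho$.

Every port has at most $2k+4$ flows of size $b$, at most two flows of size $\sigma_j$ for each $j\ge1$, and at most $2k+6$ unit flows. These are the numbers of cores of the corresponding speeds. König's theorem gives $T^*\le1$. Letting $\rho$ tend to $1+\sqrt3$ completes the proof. ∎

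Theorem 3 and Lemmas 11 and 12 give the last result.

**Theorem 4.** *Over all numbers of cores and all speeds, the ratio of MLPT is exactly $1+\tau$, and the ratio of FLPT lies in $[1+\sqrt3,\,1+\tau]$.*

## 6 Conclusion

We have determined the ratio of FLPT on every number of identical cores, and the ratio of Sorted Greedy on every even number $m\ge4$ of identical cores. Both have supremum $\frac73$. On heterogeneous cores, both algorithms have ratio below $2.84$ without solving a linear program, and the constant $1+\tau$ is exact for the rule that minimizes the current makespan.

We have not determined the exact ratio of FLPT on heterogeneous cores. The proof of Lemma 10 does not use how the earlier flows were placed, and Lemma 11 shows that any better bound must do so. The exact ratios of Sorted Greedy for odd $m$ and for heterogeneous cores also remain open.
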